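# Tight Convergence Bounds for Ordinal-Dominance Voting with Cliques of Front-Runners

Claude

*Autonomous unpublished manuscript*

## Abstract

Lev, Meir, Obraztsova and Polukarov showed that iterative Plurality voting converges when each voter's pivot graphs are cliques of front-runners and voters switch, one at a time, to undominated ballots that ordinally dominate their current ones. We determine how long this can take. With $n$ voters and $m\ge3$ candidates there are at most $2m(3mn)^{m-2}$ moves from any initial profile, and the exponent $m-2$ is optimal for every $m$. Even with one common $\ell_\infty$ radius, some initial profiles and schedules give exponentially many moves with $\mathrm{poly}(m)$ voters. This construction also disproves a conjecture of Meir (2015).

For Veto, we give counterexamples to the convergence theorem and corollary stated by Lev et al. Convergence is restored, with the same optimal exponent, if a new veto never pushes its target behind a candidate outside the voter's clique.

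## 1 Introduction

A group that lets its members revise their ballots needs the revisions to end, preferably soon. For fully informed Plurality voters who play direct best replies, both requirements are met: an equilibrium is reached within $O(mn)$ moves (Meir et al. 2010; Reyhani and Wilson 2012).

**Convergence under Uncertainty.** In the model of Lev et al. (2019), a voter knows only which ties are plausible, at several levels of likelihood. Each level is described by a *pivot graph*. Their convergence theorems state that if these graphs are cliques, then Plurality and Veto reach an equilibrium from every profile. The proofs take the cliques to consist of the highest-ranked candidates, and we call such beliefs *top-cliqued*. The arguments aim to exclude cycles and give no rate.

For the related nonatomic model of local dominance, Meir (2015, Section 6.1 of the full version) conjectured that each voter moves only $\mathrm{poly}(m)$ times.

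**Contribution.** We replace convergence by **a bound with the optimal exponent**. Under Plurality with top-cliqued beliefs, every path has at most $2m(3mn)^{m-2}$ moves, even if beliefs differ between voters and change over time (Theorem 3). The same holds under Veto for *regular* moves, which leave the newly vetoed candidate ahead of everyone outside the clique. In both cases the worst-case length is $\Theta(n^{m-2})$ for every fixed $m\ge3$ (Theorem 5).

Long paths also occur with **one common $\ell_\infty$ radius**. For $m\ge10$ and both rules, we construct local-dominance paths of length $\lfloor n/O(m^6)\rfloor^{m-8}$ (Theorem 8), and deduce that Meir's conjecture is false (Corollary 9). In all lower bounds we choose the initial profile and the order of the movers.

Finally, **regularity cannot be dropped for Veto**. There is a cycle with four top-cliqued voters (Example 2), and a local-dominance cycle with a common $\ell_\infty$ radius (Theorem 10). These contradict, respectively, the Veto theorem of Lev et al. and its corollary on candidate-wise metrics.

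**Related Work.** Best-reply convergence for Veto is due to Reyhani and Wilson (2012) and Lev and Rosenschein (2016). Meir, Lev and Rosenschein (2014) introduced local dominance. They bounded Plurality paths by $n(m-1)$ moves when voters share a radius and start truthfully. Meir (2015) studied arbitrary starts and unequal radii, leaving the rate open.

Later work treats convergence and cycles for multiple issues (Kavner et al. 2023), belief functions (Surugue and Destercke 2026), and synchronous trembling-hand replies (Weigel, Berriaud and Wattenhofer 2026). We know of no earlier rate for cliqued beliefs from arbitrary profiles.

Our upper bound builds on an observation in the proofs of Meir (2015) and Lev et al.: while the set of contenders is fixed, nobody moves to the worst ballot in it. Our lower bounds use nested gadgets, each resetting the one below. This pattern is familiar from local search; see Kraiczy and Elkind (2024) for a recursive lower bound in voting.

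## 2 Model

There are $n$ voters with weak preference orders over $C=\{c_1,\dots,c_m\}$, where $m\ge3$. Let $C_k=\{c_1,\dots,c_k\}$.

A ballot names one candidate and adds $\eta$ to that candidate's score, where $\eta=1$ for Plurality and $\eta=-1$ for Veto. The *tally* of ballots $a_1,\dots,a_n$ is $y=\eta\sum_i e_{a_i}$, with $e_c$ the unit vector of $c$. We freely shift all scores by a fixed common constant. The *poll* of voter $i$ is $x=y-\eta e_{a_i}$, the tally of the others.

A score vector, or *state*, ranks the candidates by score, with ties going to the lower index. The first candidate wins. A *prefix* of a state is the set of candidates in an initial segment of its ranking.

To treat both rules together, we write $c\rhd c'$ for a given voter if $c\succ c'$ under Plurality, or if $c'\succ c$ under Veto. "Maximal" and "minimal" refer to $\rhd$.

### Ordinal dominance

We recall the framework of Lev et al. An *epistemic model* maps each poll to a nested sequence of sets of states, called levels. Ballot $b$ *dominates* $a$ at a level if it gives a weakly better winner in all states of that level, and a strictly better one in some state. It *ordinally dominates* $a$ if it does so at some level. This relation is a strict partial order.

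A *move* $a\to b$ is a switch by one voter to a ballot that ordinally dominates $a$ and is itself ordinally undominated, as in the convergence proofs of Lev et al. A *path* is a sequence of moves. A profile admits no move exactly when it is an *OD equilibrium*, meaning that no current ballot is ordinally dominated.

### Cliques of front-runners

Lev et al. assume throughout their *sharp pivot property*: if two candidates may be tied, then any change in their score difference may decide the election. When the pivot graph of a level is a clique $W\subseteq C$, dominance therefore has the following form, which we use as the definition of a *cliqued* model:

> With $\delta=e_b-e_a$, ballot $b$ dominates $a$ if and only if $\delta(c)\ge\delta(c')$ for all $c\rhd c'$ in $W$, with at least one strict inequality.

Any nonempty $W$ arises in this way: take all states in which every member of $W$ leads every non-member by at least two points. A cliqued model is *top-cliqued* if all its cliques are prefixes of the poll.

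A voter's *active clique* is the smallest of her cliques on which she is not completely indifferent. If there is none, she has no move. The next lemma is a multi-level version of Lemmas 3 and 4 of Meir (2015).

**Lemma 1.** *Let $W$ be the active clique. Then $a\to b$ is a move if and only if $b$ is a maximal element of $W$, and $a$ is either outside $W$ or minimal in $W$.*

*Proof.* Smaller cliques yield no dominance. On a clique $W'\supseteq W$, the weak inequalities say that $a$ is outside $W'$ or minimal in it, and that $b$ is outside $W'$ or maximal in it. These conditions pass to $W$. A maximal element of $W$ dominates every ballot outside $W$, so an undominated $b$ lies in $W$.

Conversely, the stated conditions make $b$ dominate $a$ on $W$. Moreover, $b$ belongs to every $W'\supseteq W$ and is minimal in none, so it is undominated. ∎

**Definition.** A move in a cliqued model is *regular* if its active clique is a prefix of both the mover's poll and the resulting tally.

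Under Plurality, every top-cliqued move is regular, since it adds a point to a member of the prefix. Under Veto, it suffices that the clique be *separated* in the poll, that is, that each member lead each non-member by at least two points.

**Example 2.** Consider Veto with four voters:

$$
\begin{aligned}
1&: c_2\succ c_1\succ c_4\succ c_3, &\qquad 2&: c_4\succ c_3\succ c_2\succ c_1,\\
3&: c_3\succ c_2\succ c_1\succ c_4, & 4&: c_1\succ c_4\succ c_3\succ c_2 .
\end{aligned}
$$

Initially voters 1 and 2 veto $c_3$, and voters 3 and 4 veto $c_4$. By Lemma 1, the following is a cycle of moves.

| Mover | Vetoes cast by the others | Clique | Move |
|---|---|---|---|
| 1 | $(0,0,1,2)$ | $c_1,c_2$ | $c_3\to c_1$ |
| 2 | $(1,0,0,2)$ | $c_1,c_2,c_3$ | $c_3\to c_1$ |
| 3 | $(2,0,0,1)$ | $c_2,c_3$ | $c_4\to c_2$ |
| 4 | $(2,1,0,0)$ | $c_2,c_3,c_4$ | $c_4\to c_2$ |
| 2 | $(1,2,0,0)$ | $c_3,c_4$ | $c_1\to c_3$ |
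| 1 | $(0,2,1,0)$ | $c_1,c_3,c_4$ | $c_1\to c_3$ |
| 4 | $(0,1,2,0)$ | $c_1,c_4$ | $c_2\to c_4$ |
| 3 | $(0,0,2,1)$ | $c_1,c_2,c_4$ | $c_2\to c_4$ |

Every clique consists of all candidates above a score threshold. Each voter moves at two different polls, so the table extends to fixed one-level top-cliqued models. The Veto theorem of Lev et al. therefore needs a further hypothesis. Its proof takes every candidate in a cycle to be ahead of the one about to receive the lowest score. In the fourth move, which is irregular, $c_1$ is behind $c_2$ in the poll.

Reversing all preferences turns the table into a Plurality cycle whose cliques are not prefixes. Thus the restriction to front-runners cannot simply be omitted either.

### Distance-based uncertainty

Let $B_r(x)$ be the set of integer states within $\ell_\infty$ distance $r$ of $x$. Let $P_r(x)$ be the set of candidates who win at some state of $B_r(x)$, with no ballot added. It is a prefix of $x$.

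*Local dominance* with radius $r$ uses the single level $B_r(x)$. Its cliqued version uses the single clique $P_r(x)$. The two can differ, because the sharp pivot property can fail at the boundary of the ball. We call a switch an *$r$-move* if it is a move under **both** definitions. Our upper bound concerns cliqued models, while our constructions with $r$-moves apply to both.

## 3 Bounding the Length of a Path

**Theorem 3.** *Under Plurality or Veto, every path of regular moves has length at most $2m(3mn)^{m-2}$. The initial profile is arbitrary, and the cliqued models may depend on the voter and on the time. In particular, top-cliqued Plurality voters reach an OD equilibrium within this many moves.*

We assign a depth to each move, and show that moves of a given depth soon run out unless a deeper one intervenes.

*Proof.* Add $(m-j)/m$ to the score of $c_j$. Rankings are unchanged, and any two scores now differ by at least $1/m$. Let $\mathrm{Top}_k(s)$ be the first $k$ candidates of a state $s$, and let $\sigma_k(s)$ be the sum of their scores. Over all tallies, $\sigma_k$ ranges in an interval of length at most $n$. One move changes it by at most 1.

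Consider a regular move $a\to b$ with poll $x$ and active clique $W$. It leads from $y=x+\eta e_a$ to $y'=x+\eta e_b$. Rename the two vectors $x,y$ as $x^-,x^+$ so that $x^+=x^-+e_a$, and let $p$ be the position of $a$ in $x^-$. The *depth* of the move is
$$\max(|W|,p)\in\{2,\dots,m\}.$$
The move is *inner* if $p\le|W|$, and *outer* otherwise.

Let $k\ge|W|$. The vectors $x$ and $y'$ agree outside their common prefix $W$. Hence $\mathrm{Top}_k(y')=\mathrm{Top}_k(x)\supseteq W$ and $\sigma_k(y')=\sigma_k(x)+\eta$. It follows that

$$
\eta\bigl(\sigma_k(y')-\sigma_k(y)\bigr)=1-\bigl(\sigma_k(x^+)-\sigma_k(x^-)\bigr). \tag{1}
$$

If $p\le k$, then $\mathrm{Top}_k(x^+)=\mathrm{Top}_k(x^-)\ni a$, and the right side of (1) is zero. If $p>k$, every $k$-set containing $a$ has total at most $\sigma_k(x^-)-1/m$ in $x^-$, so the right side is at least $1/m$. We obtain three facts.

- **(I)** A move of depth at most $k$ preserves $\mathrm{Top}_k$ and $\sigma_k$ of the tally, and has $W\subseteq\mathrm{Top}_k(y)$.
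- **(II)** An outer move of depth $k$ increases $\eta\sigma_{k-1}$ by at least $1/m$.
- **(III)** An inner move of depth $k$ has $a\in W=\mathrm{Top}_k(y)$. By Lemma 1, $a$ is minimal in this set.

Fix $k\ge3$ and a run of consecutive moves of depth at most $k$. By (I), the top $k$ candidates form a fixed set $S$ that contains every active clique of the run. Each move goes to a candidate who is not minimal in its active clique, and so is not minimal in $S$. By (III), an inner move of depth $k$ must be its voter's first move in the run. There are thus at most $n$ such moves.

By (I) and (II), only these moves can decrease $\eta\sigma_{k-1}$, and they decrease it by at most $n$ in total. Its net increase is at most $n$, so (II) allows at most $2mn$ outer moves of depth $k$. The run therefore has at most $(2m+1)n$ moves of depth $k$.

In a finite path, let $N_k$ count the moves of depth at least $k$. The moves deeper than $k$ divide the path into at most $N_{k+1}+1$ runs, so

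$$
N_k+1\le\bigl((2m+1)n+1\bigr)(N_{k+1}+1)\le 3mn\,(N_{k+1}+1).
$$

Since $N_{m+1}=0$, we get $N_3<(3mn)^{m-2}$.

A move of depth 2 is inner, so it has $b\rhd a$. A voter can make at most $m-1$ of these without making a deeper move herself. The length of the path is at most

$$
N_3+(m-1)(N_3+n)\le 2m(3mn)^{m-2}.
$$

This also excludes infinite paths. ∎

## 4 The Exponent Is Optimal

We first design the sequence of tallies, and then find voters to carry it out.

### Loops and routines

A *step* consists of a tally $y$, a switch $a\to b$ with $a\ne b$, and a *label* $W\ni b$ with $|W|\ge2$. Its poll is $y-\eta e_a$, and it leads to $y+\eta(e_b-e_a)$. A linear order $\rhd$ *fits* the step if $b$ is maximal in $W$, and $a$ is outside $W$ or minimal in $W$.

A *loop* is a nonempty cyclic sequence of steps, each leading to the tally of the next. A *routine* is a cyclic sequence of steps, all fitted by one order, in which the new ballot of each step is the old ballot of the next. Thus a loop restores the tally, and a routine restores one voter's ballot. A multiset of loops is *balanced* if its steps, counted with multiplicity, can be partitioned into routines.

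A *transfer* moves one point of the tally between two candidates, its *endpoints*. Under either rule, a transfer and its reversal are performed by the two opposite switches between the endpoints. Both switches have the same poll. It is the coordinatewise minimum of the two tallies under Plurality, and their maximum under Veto.

**Lemma 4.** *Let $\Gamma_q,\dots,\Gamma_m$ be loops. For $q\le k<m$, let $\mathcal F_k$ be a balanced multiset that contains $\Gamma_k$ and whose every member shares a tally with $\Gamma_{k+1}$. Let the integer $L$ bound the total number of steps in $\Gamma_m$ and all the $\mathcal F_k$, and also the absolute values of their tally entries.*

*For every $N\ge1$, some population of at most $4mNL$ voters can perform $N^{m-q+1}$ or more of these steps in succession, each step fitting its performer's order. Every voter who moves is confined to one routine or to one step of $\Gamma_m$.*

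*Proof.* Give each occurrence of a step a queue of $N$ voters who cast its old ballot. Their order is one that fits the routine of the step, or just the step itself in the case of $\Gamma_m$. After performing a step of a routine, a voter joins the queue of the next step of that routine.

Choose a starting tally $y$ on $\Gamma_m$. Add voters who are never scheduled, so that exactly $3NL+\eta y(c)$ ballots name each $c$. This realizes $y$ up to a common shift, with at most $4mNL$ voters.

Define a procedure $\mathrm{Run}(k)$, which may start anywhere on $\Gamma_k$ and goes once around it. If $k>q$, it pauses once for each member of $\mathcal F_{k-1}$, at a shared tally, and goes around that member $N$ times. For the member $\Gamma_{k-1}$, these rounds are calls to $\mathrm{Run}(k-1)$.

One call to $\mathrm{Run}(k)$ performs each step of $\mathcal F_{k-1}$ exactly $N$ times. The $N$ voters initially in each queue suffice for this, and each queue receives $N$ voters from its predecessor. By induction, the call restores the sizes of all queues of $\mathcal F_q,\dots,\mathcal F_{k-1}$, and performs at least $N^{k-q}$ steps. The queues of $\Gamma_m$ allow $N$ calls to $\mathrm{Run}(m)$. ∎

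### A matching lower bound

**Theorem 5.** *There is an absolute constant $\gamma$ such that, for both rules, all $m\ge3$ and all $N\ge1$, some election with at most $\gamma m^5N$ voters has a path of at least $N^{m-2}$ regular moves. Preferences are strict, and each voter has a fixed one-level model whose cliques are separated.*

*Consequently, for every fixed $m\ge3$, the maximum length of a regular path with at most $n$ voters is $\Theta(n^{m-2})$.*

*Proof.* For a ranking $\pi$, let $y_\pi$ give score $-4j$ to the candidate in position $j$. Let $y_0$ correspond to $(c_1,\dots,c_m)$.

Call a transfer *$k$-split* if its poll has separated sets $U\subset C_k$ and $C_k$, with $|U|\ge2$, such that its endpoints are $\alpha\in U$ and $\beta\in C_k\setminus U$. For such a transfer and its reversal, label $\alpha\to\beta$ by $C_k$ and $\beta\to\alpha$ by $U$.

*Exchanging neighbors.* Let $k\ge4$, and let $\pi$ have $C_k$ as a prefix. We exchange positions $j,j+1\le k$ by moving four points from the upper candidate to the lower one.

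Choose $t\in\{2,3\}\setminus\{j\}$, and let $U$ be the first $t$ candidates. The two candidates are both in $U$ or both in $C_k\setminus U$. Pass each point through a helper in the other part, using two transfers. Before each such pair of transfers, both $U$ and $C_k$ lead their complements by at least 4. The two polls differ from that tally by at most 1 in each entry. Hence all eight transfers are $k$-split.

*The loops.* Let $\Gamma_3$ transfer one point from $c_1$ to $c_3$ at $y_0$, and then return it. This transfer is $3$-split with $U=C_2$.

For $k\ge4$ and distinct $\alpha,\beta\in C_{k-1}$, let $\pi(\alpha,c_k,\beta)$ begin with these three candidates and list the rest by index. It is reached from the index order by at most $3k$ exchanges within the first $k$ positions. Let $\Gamma_k$ travel from $y_0$ to each of the corresponding tallies in turn, returning the same way each time. It has $O(k^3)$ steps.

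*Balancing.* Let $k<m$ and $z=c_{k+1}$. Pair each outward transfer of $\Gamma_k$ with its reversal. For each pair, with $\alpha,\beta,U$ as above, add a two-step loop at $y_{\pi(\alpha,z,\beta)}$. It consists of $\alpha\to\beta$ labeled $\{\alpha,z,\beta\}$, followed by $\beta\to\alpha$ labeled $\{\alpha,z\}$. Both labels are separated in the poll. The four steps form two routines:

| Label of $\alpha\to\beta$ | Label of $\beta\to\alpha$ | Fitting order |
|---|---|---|
| $C_k$ | $\{\alpha,z\}$ | $\beta\rhd C_k\setminus\{\alpha,\beta\}\rhd\alpha\rhd z$ |
| $\{\alpha,z,\beta\}$ | $U$ | $\beta\rhd z\rhd\alpha\rhd U\setminus\{\alpha\}$ |

So $\Gamma_k$ and the added loops form a balanced multiset $\mathcal F_k$, all of whose members meet $\Gamma_{k+1}$. Apply Lemma 4 with $q=3$ and $L=O(m^4)$.

*Beliefs.* At the poll of each of her steps, a voter uses its label as her clique. At every other poll she uses $C$. This is well defined, because $C_k$ is a prefix of exactly one of the two polls of a routine in $\mathcal F_k$. By Lemma 1 every step is a move, and separation makes it regular.

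The last assertion follows by taking $N=\lfloor n/(\gamma m^5)\rfloor$ and using Theorem 3. ∎

## 5 Local Dominance with a Common Radius

The beliefs in Theorem 5 were tailored to each voter. We now give all voters the same beliefs. Throughout this section,
$$m\ge10,\qquad r=25m,\qquad \rho=2r,$$
and preferences are strict. The unscheduled voters will keep all actual scores above $r+1$, so nonnegativity of scores never truncates a ball.

### Recognizing moves

**Lemma 6.** *Consider a step $a\to b$ with poll $x$ and label $W$. Suppose that*

1. *$b\in P_r(x)$ and $|P_r(x)|\ge2$;*
2. *no $c\notin W$ wins at a state of $B_r(x)$ when the voter abstains or names $a$, $b$ or $c$.*

*Then the step is an $r$-move for every voter whose order fits it.*

*Proof.* We have $P_r(x)\subseteq W$, so Lemma 1 settles the cliqued version.

For local dominance, suppose that $a$ and $b$ give different winners at some state of the ball. Both winners are in $W$. Under Plurality, the new winner is $b$ or the old one is $a$. Under Veto, the old winner is $b$ or the new one is $a$. Since her order fits the step, the voter gains in every case.

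It remains to find a state at which $b$ is strictly better than every other ballot. By the first condition, $b$ wins at the corner of $B_r(x)$ most favorable to it, and loses at the opposite corner. Walk between these corners by unit changes, each lowering $b$ or raising a rival. There are consecutive states $s,s'$ such that $b$ wins at $s$ and loses at $s'$. Then $b$ loses at $s-e_b$ and wins at $s'+e_b$.

Under Veto, use $s$. Every ballot other than $b$ elects $b$, while ballot $b$ elects a preferred member of $W$. Under Plurality, use $s'$. Ballot $b$ elects $b$, while any other ballot $d$ elects $d$ or the winner of $s'$. By the second condition, that outcome lies in $W\setminus\{b\}$. ∎

For a tally $y$, put $\theta=\max_c y(c)-\rho$. A candidate is *near* if its score is at least $\theta+4$, and *far* if its score is at most $\theta-4$. A step is *safe* if, at its tally, its new ballot and one other candidate are near, and everyone outside its label is far.

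Adding or removing a ballot changes each score difference by at most 1. Safe steps therefore satisfy Lemma 6. The resulting cliqued moves are also regular, since the named candidate stays ahead of everyone outside $P_r(x)$.

### Resetting voters

An *anchor* for an ordered triple $(u,v,w)$ of distinct candidates is a tally with

$$
y(u)=\rho+24,\qquad 104\le y(v)\le\rho-40,\qquad y(w)=28,
$$

and with all other entries at most 0. We attach two loops to it.

The *short loop* is $u\to v$ followed by $v\to u$, both labeled $\{u,v,w\}$. Its steps are safe.

For the *pump*, let $h=32$ under Plurality and $h=52$ under Veto, and proceed as follows.

1. Transfer points from $v$ to $u$ until $\theta=h$.
2. Perform $w\to v$ twenty times, with label $\{u,v\}$.
3. Transfer 28 points from $u$ to $v$.
4. Perform $v\to w$ twenty times.
5. Transfer points from $v$ to $u$ until $\theta=24$.

Stages 1 and 5 have 28 steps together. So there are 76 steps outside stage 2, and we label them $\{u,v,w\}$.

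During the pump, the score of $v$ is at most 48 below and at most 40 above its initial value. Hence $u$ always has the top score, $4\le\theta\le52$, both $u$ and $v$ are near, and all candidates outside the triple are far. The score of $w$ stays in $[h-24,h-4]$, so $w$ is far in stage 2 and near in stage 4. All steps are safe.

**Lemma 7.** *Let $Z$ be a set of ten candidates, with an anchor chosen for each ordered triple in $Z$. Let $a,b,z\in Z$ be distinct. Consider two steps $a\to b$ and $b\to a$ whose labels contain $a,b$ but not $z$. One can add $O(1)$ pumps and short loops at these anchors so that all the steps together can be partitioned into routines.*

*Proof.* Take $7!$ copies of the pump of each triple. The *type* of a step is its switch together with its label.

A pump step with a three-element label has a type described by an ordered triple: old ballot, new ballot, and remaining member of the label. The same description applies to a pump step with a two-element label. By symmetry, each type of the first kind occurs $76\cdot7!$ times, and each type of the second kind occurs $20\cdot7!$ times.

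For each ordering $z_9\rhd\dots\rhd z_0$ of $Z$, form 19 routines

$$
z_1\to z_3\to z_5\to z_7\to z_9\to z_1 .
$$

Here $z_j\to z_{j+2}$ has label $\{z_j,z_{j+1},z_{j+2}\}$, and the last step has label $\{z_0,z_1\}$. A given triple occupies three given positions in exactly $7!$ orderings. These routines therefore use $19\cdot4\cdot7!$ steps of each type of the first kind, which is all of them. They leave $7!$ steps of each type of the second kind.

Group the remaining steps into pairs consisting of $v\to u$ labeled $\{u,t\}$ and $u\to v$ labeled $\{v,t\}$. Such a pair forms two routines with any two steps $u\to v$ and $v\to u$ whose labels contain $u,v$ and omit $t$. Indeed, $u\to v$ labeled $W$ and $v\to u$ labeled $\{u,t\}$ are both fitted by
$$v\rhd W\setminus\{u,v\}\rhd u\rhd t,$$
and the other routine is symmetric.

For one pair with $(u,v,t)=(a,b,z)$, use the two given steps. For every other pair, add the short loop of $(u,v,w)$ for some $w\in Z\setminus\{u,v,t\}$. ∎

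To connect anchors we use one more operation. Suppose that the three scores of the triple sum to at most $2\rho+3$, and let $M$ be an integer with $2\rho/3+2\le M\le\rho+24$. *Leveling to $M$* repeatedly transfers a point from the highest of the three to the lowest, until the top score is $M$. A recipient never rises above $M$, so the process ends with top score exactly $M$, after $O(m)$ transfers. The three scores remain at least 28 and $\theta\le24$, so all three candidates remain near.

### Long paths

**Theorem 8.** *There is an absolute constant $\gamma'$ such that, for both rules, all $m\ge10$ and all $N\ge1$, some election with at most $\gamma' m^6N$ voters has a path of at least $N^{m-8}$ $r$-moves, where $r=25m$. In the cliqued version, all these moves are regular.*

*Proof.* Define floors $\ell(c_j)=-8j$. All tallies will have *excess* $\sum_c(y(c)-\ell(c))=2\rho$. In the anchor of $(u,v,w)$, put all other candidates at their floors. This forces

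$$
y(v)=\rho-52+\ell(u)+\ell(v)+\ell(w)\in[26m-52,\ \rho-100],
$$

which is in the required range.

For $9\le k\le m$, put $M_k=\rho-8k-4$. Let $\Omega_k$ consist of the integer tallies $y\ge\ell$ of excess $2\rho$ that equal $\ell$ outside $C_k$ and have top score $M_k$. At such a tally, all of $C_k$ is near and everyone else is far.

Any two tallies of $\Omega_k$ are joined by $O(m)$ transfers within $\Omega_k$. First suppose that some candidate has score $M_k$ in both. Keep that score fixed, and move points from entries above their target values to entries below them. This takes at most $2\rho$ transfers.

For the general case, it suffices to find a tally of $\Omega_k$ in which two given members of $C_k$ both have score $M_k$. Raising them from their floors to $M_k$ leaves an excess between 0 and $16k\le M_k$. We place it on a third member of $C_k$.

Leveling to $M_k$ takes the anchor of any triple in $C_k$ into $\Omega_k$, and candidates outside $C_k$ stay far on the way. Let $\Gamma_k$ travel from a fixed tally of $\Omega_k$ to each such anchor along these connections, returning the same way each time. Label all its steps $C_k$. There are $O(m^4)$ steps, and all are safe.

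For $k<m$, apply Lemma 7 to each outward step of $\Gamma_k$ and its reversal. Take $z=c_{k+1}$ and any ten-element $Z\subseteq C_{k+1}$ that contains $z$ and the endpoints. We obtain a balanced multiset $\mathcal F_k\ni\Gamma_k$ with $O(m^4)$ steps. Each member passes through the anchor of a triple in $C_{k+1}$, and so meets $\Gamma_{k+1}$.

Apply Lemma 4 with $q=9$ and $\rho^2\le L=O(m^5)$. All steps are safe, so they are $r$-moves and are regular. ∎

With $N=2$, this gives $2^{m-8}$ moves by $O(m^6)$ voters. The margins in the construction also let us pass to the nonatomic setting.

**Corollary 9.** *In the nonatomic Plurality model of Meir (2015), with one common multiplicative radius, there are paths on which the average voter moves $\Omega(2^m/m^6)$ times.*

*Proof.* In that model the poll is the tally itself, and a ballot matters only by breaking a tie in favor of the candidate it names. With radius $r'$, the possible winners are the candidates with at least $(1+r')^{-2}$ times the top score, and any two of them can tie. Suppose that a voter's favorite possible winner and one other candidate are strictly above this threshold. She may then move to that favorite from her worst possible winner, or from a candidate who cannot win.

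Take the Plurality path of Theorem 8 with $N=2$, and replace the voters by blocks of equal mass. Scores are proportional to $K+y(c)$, where $K=3NL\ge3\rho^2$. Choose $r'$ with $(1+r')^{-2}=1-\rho/K$. In these units the threshold is

$$
K+\theta-\frac{\rho\max_c y(c)}{K}\in(K+\theta-1,\ K+\theta),
$$

because $0<\max_c y(c)\le2\rho$. Near candidates are strictly above it and far candidates are below it. Every safe step thus remains a move. ∎

### A cycle under Veto

In Theorem 8, each reset requires a new candidate. Under Veto, a voter sees her own target one point higher than it stands in the tally. This allows the same candidates to be used indefinitely.

**Theorem 10.** *Under Veto, some election with ten candidates, strict preferences and the common radius $r=250$ has a cycle of $r$-moves.*

*Proof.* Here $\rho=500$. Let the anchor of $(u,v,w)$ give these candidates $524$, $451$ and $28$ points, and everyone else 0. Join it to $y^*=(500,500,3,0,\dots,0)$ as follows.

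1. Level to 501. Let $g$ be the leader. The other two members of the triple hold 502 points together, and at least 28 each.
2. If $g\ne c_1$, raise $c_1$ to 500 with points from $\{u,v,w\}\setminus\{g,c_1\}$, leaving each donor at least one point.
3. Transfer one point from $g$ to a member of $\{u,v,w\}\setminus\{g,c_1\}$. Now $c_1$ has the top score, 500.
4. Keeping $c_1$ fixed, reach $y^*$ by moving points from entries above their target values to entries below them.

Recall that the poll $x$ of a transfer is the coordinatewise maximum of its two tallies. Both endpoints always lie in $P_r(x)$:

- In stage 1, they are near.
- In stages 2 and 3, the poll has top score 501. Each endpoint has at least 2 points in it, except possibly $c_1$, which has at least 1 and wins ties.
- In stage 4, the poll has top score 500, and each endpoint has at least 1 point in it.

Choose $z\notin\{u,v,w,c_1,c_2,c_3\}$. Its score is 0 throughout this walk. In every tally and poll of the walk, either some score is at least 501, or $c_1$ has at least 500. So $z$ cannot win within distance 250 of any of these vectors, and vetoing $z$ does not help it. With the label $C\setminus\{z\}$, each transfer and its reversal satisfy Lemma 6.

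Let $\Gamma$ travel from $y^*$ to every anchor and back along these walks. Apply Lemma 7, with $Z=C$, to each outward step and its reversal. The result is a balanced multiset all of whose members meet $\Gamma$. Splice them into a single loop.

As in Lemma 4, give each step of this loop a queue, now holding one voter, and add unscheduled voters to realize the starting tally. One round performs each step once and leaves one voter in every queue. Rounds can therefore be repeated forever. There are finitely many profiles, so one of them recurs. ∎

## 6 Discussion and Future Directions

For top-cliqued Plurality, and for regular Veto moves, every additional candidate raises the degree of the worst-case convergence time by exactly one. A common $\ell_\infty$ radius of $25m$ lowers that degree by at most six in the cliqued model. This contrasts with the $O(mn)$ bound for direct best replies under Plurality.

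Our lower bounds choose the initial profile and the schedule. They leave open whether a short path to equilibrium always exists under top-cliqued Plurality, and how fast a random schedule converges. The exact exponent for a common radius is also open. Finally, Theorem 3 relies on the sharp pivot property, and makes no claim about local-dominance moves at polls where that property fails.
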